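# Capacitated Facility Location: Lattice and Decoding Barriers to Separating Combinatorial Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aardal's separation heuristic for the combinatorial inequalities of facility location produces inequalities whose right-hand side comes from a simple count. We ask whether any polynomial-time method can match these counting inequalities, if it may use arbitrary cuts or arbitrary bounding techniques.

Assume that the closest vector problem in dimension $n$ cannot be approximated in polynomial time within $300n$ in the maximum norm. We show that every polynomial-time lower bounding algorithm then closes none of the duality gap on some instances where one counting inequality closes all of it. Moreover, no family of valid inequalities that contains the counting inequalities can then be separated in polynomial time.

If learning parity with noise of rate about $1/(8\sqrt n)$ is hard, the same conclusions hold for inequalities with two clients per depot and at most three depots per client. In this case several inequalities are used to close the gap.

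For nonnegative costs, the bound given by all counting inequalities can be matched within a factor $1+\varepsilon$ in polynomial time, for each fixed $\varepsilon>0$. Under either assumption, the running time cannot also be polynomial in $1/\varepsilon$.

**Key words:** Cutting planes; Separation; Location problems; Lattices.

---

We study how far the separation of combinatorial inequalities for the capacitated facility location (CFL) problem can be improved. These inequalities are due to Cho et al. (1983), and their right-hand side contains a set covering number. The heuristic of Aardal (1998, Section 3.3) avoids computing this number. It gives each depot $t$ clients from a set $K$, and uses the fact that at least $\lceil |K|/t\rceil$ depots are then needed to cover $K$. We call the result a *counting inequality*. The heuristic found few cuts in Aardal's experiments, and she names its improvement as a task for further work.

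The usual way to limit such improvements is to prove that separation is NP-hard. This was done for $\{0,\frac12\}$-cuts by Caprara and Fischetti (1996), and for Chvátal–Gomory cuts by Eisenbrand (1999). Such a result leaves open the possibility of separating a larger family. The clique inequalities for stable sets are NP-hard to separate, yet a tractable relaxation implies all of them (Grötschel et al. (1988)). For location problems, Caprara and Fischetti separate in polynomial time a family containing the odd cycle inequalities, which are the simplest nontrivial counting inequalities.

Under standard cryptographic assumptions, we rule out this possibility for the counting inequalities. To our knowledge, no such result was known even for the class of all Chvátal–Gomory cuts. The closest work is by Cornuéjols, Lee and Li (2020). They discuss integer feasibility for polytopes of Chvátal rank one, a promise problem with short certificates for both answers, and leave its complexity open. Göös et al. (2020) show that finding short cutting plane proofs is NP-hard, but there the algorithm has to return a proof in that system.

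The use of cryptography against arbitrary algorithms goes back to Krajíček and Pudlák (1998) and Bonet et al. (2000), and Arteche et al. (2024) use lattices in this way. These results concern proof systems much stronger than one round of cuts. Tzameret (2014) relates short parity certificates to proof search in weaker systems.

In Section 2 we define what it means to match a family of inequalities, explain why an NP-hardness proof should not be expected, and give the approximation scheme. In Section 3 we show that every Gomory cut with denominator $t$, for any system of equations in zero-one variables, is expressed by a counting inequality of an associated location instance. In Section 4 we apply this construction to the closest vector problem and to learning parity with noise. This gives the main results, Theorems 8 and 9.

## 1 Problem Formulation

Let $M$ be the set of depots and $N$ the set of clients. Depot $j$ has capacity $m_j$ and fixed cost $f_j$, client $k$ has demand $d_k>0$, and a unit of flow from $j$ to $k$ costs $c_{jk}$. All costs are nonnegative, and all instances are assumed feasible. CFL asks for the minimum of $\sum c_{jk}v_{jk}+\sum f_jy_j$ subject to

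$$\sum_{j\in M}v_{jk}=d_k,\qquad k\in N,\tag{1}$$

$$0\le v_{jk}\le d_ky_j,\quad y_j\le 1,\qquad j\in M,\ k\in N,\tag{2}$$

$$\sum_{k\in N}v_{jk}\le m_jy_j,\qquad j\in M,\tag{3}$$

with $y$ integral. We denote the feasible set by $X^{CFL}$, the optimal value by $z_{IP}$, and the value of the LP-relaxation (1)–(3) by $z_{LP}$. The value of the relaxation after adding a family $\mathcal F$ of valid inequalities is $z(\mathcal F)$. We say that $\mathcal F$ *closes the gap* if $z_{LP}<z(\mathcal F)=z_{IP}$.

An instance is *plain* if $d_k=1$ and $m_j=|N|$ throughout, and all $c_{jk}$ lie in $\{W,3W\}$ for some integer $W>0$. In a plain instance the capacities do not bind, and the transportation costs are metric. Our lower bounds use only plain instances, so they also hold for the uncapacitated problem.

For a real number $\alpha$, we write $\delta(\alpha)=\lceil\alpha\rceil-\alpha$, and we let $\langle\alpha\rangle$ be the distance from $\alpha$ to the nearest integer.

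## 2 The Counting Inequalities

**Definition 1** Let $t$ be a positive integer, $J\subseteq M$ and $K\subseteq N$. For each $j\in J$, let $K_j\subseteq K$ with $|K_j|\le t$. The corresponding *counting inequality of degree $t$* is

$$\sum_{j\in J}\sum_{k\in K_j}\frac{v_{jk}}{d_k}-\sum_{j\in J}y_j\le |K|-\lceil |K|/t\rceil .\tag{4}$$

The family of all counting inequalities is $\mathcal C$. The subfamily $\mathcal C_t$ consists of those of degree $t$ in which each client belongs to at most three sets $K_j$.

Inequality (4) is valid even without (3). To see this, let $l=\lceil |K|/t\rceil$, and suppose that $p$ depots of $J$ are open. The left-hand side is at most $\min(|K|,tp)-p$. If $p\ge l$, this is at most $|K|-l$. If $p<l$, it is at most $(t-1)(l-1)\le |K|-l$.

A *bounding algorithm* is any algorithm that returns a number not exceeding $z_{IP}$ on every instance. It may use cuts, Lagrangean or semidefinite relaxations, partial branching, or anything else.

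**Definition 2** A family $\mathcal F\subseteq\mathcal C$ *can be matched* if, for plain instances, at least one of the following exists.

- **(A)** A polynomial-time bounding algorithm that returns more than $z_{LP}$ whenever $\mathcal F$ closes the gap.
- **(B)** A polynomial-time algorithm that, given a rational point satisfying (1)–(3), either gives up or returns a valid inequality for $X^{CFL}$ that the point violates. It may give up only if no member of $\mathcal F$ is violated by $1/10$ or more.
- **(C)** A bounding algorithm that returns at least $z(\mathcal F)/(1+\varepsilon)$, in time polynomial in the input size and $1/\varepsilon$.

Exact polynomial-time separation of any valid family containing $\mathcal F$ gives (B).

For general combinatorial inequalities, even checking the right-hand side is hard. Counting inequalities are easy to check, and this stands in the way of an NP-hardness proof.

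**Proposition 1** *Suppose that a polynomial-time many-one reduction maps the yes-instances of an NP-complete problem to pairs (CFL instance, $z$) with $z_{IP}\le z$, and the no-instances to pairs with $z(\mathcal C)>z$, or the other way around. Then NP = coNP.*

*Proof.* The two conditions exclude each other. The first is certified by a set of open depots. By LP duality, the second is certified by at most $|M|+|M||N|$ inequalities (4). Both certificates are checked by solving a linear program. ∎

The next result shows what can be achieved. Its proof adapts the scaling argument of Bienstock and Zuckerberg (2006) and the disjunctive construction of Fiorini, Huynh and Weltge (2021).

**Theorem 2** *For each fixed integer $h\ge1$, there is a polynomial-time bounding algorithm for CFL with nonnegative costs that returns at least $z(\mathcal C)/(1+1/h)$.*

*Proof.* We use the variables $\bar v_{jk}=v_{jk}/d_k$. By (1), inequality (4) reads

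$$y(J)+\bar v(O)\ge l,\tag{5}$$

where $l=\lceil |K|/t\rceil$, and $O$ is the set of arcs $(j,k)$ with $k\in K$ that do not appear in (4).

Let $P_0$ be defined by (1) and (2), let $U$ be its set of zero-one points, and put

$$P_{i+1}=\bigcap_{k\in N}\operatorname{conv}\bigcup_{j\in M}\bigl(P_i\cap\{\bar v_{jk}=y_j=1\}\bigr).$$

Each $P_i$ contains $\operatorname{conv}(U)$, and hence $X^{CFL}$. By Balas (1998), $P_h$ has an extended formulation of size $(2|M||N|)^{O(h)}$. The algorithm returns the minimum cost over $P_h$ and (3). Let $(\bar v,y)$ attain this minimum.

We claim that if a sum of distinct variables is at least $l$ on $U$, where $l\le i$ is an integer, then it is at least $l$ on $P_i$. This is clear for $l\le0$, so let $l\ge1$. There is a client $k$ such that, for every $j$, the sum contains $y_j$ or $\bar v_{jk}$. Otherwise we could serve all clients while keeping the sum at zero. On each set $P_{i-1}\cap\{\bar v_{jk}=y_j=1\}$, one variable of the sum therefore equals one. The others add up to at least $l-1$ on $U$, and by induction also on $P_{i-1}$. This proves the claim.

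Let $\hat y=(1+1/h)y$. The point $(\bar v,\hat y)$ satisfies (5) when $l\le h$, by the claim. From (2) we get $y(J)+\bar v(O)/t\ge |K|/t$, which settles the case $t=1$. For $t\ge2$ and $l>h$, it gives

$$\hat y(J)+\bar v(O)\ge(1+1/h)\,|K|/t\ge(1+1/h)(l-1)\ge l.$$

Finally, let $y'_j=\min(1,\hat y_j)$. Given an inequality (5), delete the depots $J_1=\{j\in J:\hat y_j>1\}$ and all clients in their sets $K_j$. This lowers $l$ by at most $|J_1|$ and does not increase $\bar v(O)$. The smaller inequality holds for $\hat y$, so the original one holds for $y'$. Thus $(\bar v,y')$ satisfies (1)–(3) and $\mathcal C$, and it costs at most $1+1/h$ times the returned value. ∎

## 3 Expressing Gomory Cuts as Counting Inequalities

Consider a system $Ax=b$ with integer data and columns $A_1,\dots,A_p$. It is *solvable* if it has a zero-one solution. Its *size* $s$ is the number of rows and columns plus the sum of the absolute values of the entries of $A$ and $b$. For any row vector $\mu$, the zero-one solutions satisfy Gomory's fractional cut

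$$\sum_{i=1}^p\delta(\mu A_i)\,x_i\ge\delta(\mu b).\tag{6}$$

Indeed, the left-hand side is nonnegative and congruent to the right-hand side modulo one.

**Definition 3** A *$t$-refutation* of $Ax=b$ is a list of vectors $\mu^1,\dots,\mu^q$ with entries in $\frac1t\mathbb Z$, such that every $x\in[0,1]^p$ violates an equation of the system, or one of the $q$ cuts (6), by at least $1/10$.

We construct a location instance from $A$, $b$ and $t$ alone, without knowing a refutation.

### 3.1 A Set Partitioning System

We first pass to equations of the form "exactly one of at most three variables equals one". We also add a variable $x_0$ that switches the system off.

**Lemma 3** *In time polynomial in $s$ we can construct a system $E\xi=\mathbf 1$ and an integer matrix $T$, with entries bounded by a polynomial in $s$, such that the following hold.*

1. *$E$ is a zero-one matrix with at most three ones in each row. The variables $\xi$ include $x_0,x_1,\dots,x_p$ and $\bar x_1,\dots,\bar x_p$. The equations include*
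$$x_0+x_i+\bar x_i=1,\qquad i=1,\dots,p.\tag{7}$$
2. *$T(E\xi-\mathbf 1)=Ax-(1-x_0)b$ for every real $\xi$.*
3. *There is a zero-one solution with $x_0=1$. If $Ax=b$ is solvable, there is also one with $x_0=0$.*

*Proof.* We start with equations (7). For each row $r$ of $Ax=b$, consider

$$\sum_i(A_{ri}+s)x_i+\sum_i s\,\bar x_i=b_r+sp.$$

Its coefficients and its right-hand side $\beta$ are nonnegative integers. Write its left-hand side as $\ell_1+\dots+\ell_g$, where each $\ell_o$ is some $x_i$ or $\bar x_i$. Let $\bar\ell_o$ be the other variable of that pair. Using new variables $a_{oh}$ for this row, add

$$x_0+\sum_{o=1}^g a_{oh}=1,\qquad h=1,\dots,\beta,\tag{8}$$

$$x_0+\bar\ell_o+\sum_{h=1}^{\beta}a_{oh}=1,\qquad o=1,\dots,g.\tag{9}$$

Add all equations (8), subtract all equations (9), and add, for each $o$, the equation (7) that contains $\ell_o$. The result is $\beta x_0+\sum_o\ell_o=\beta$. Subtracting $s$ times each equation (7) leaves $b_rx_0+\sum_iA_{ri}x_i=b_r$. This gives property 2.

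Setting $x_0=1$ and all other variables to zero solves (7)–(9). Given a zero-one solution of $Ax=b$, set $x_0=0$ and $\bar x_i=1-x_i$. Exactly $\beta$ of the terms $\ell_o$ then equal one, and we let the variables $a_{oh}$ match them with the indices $h$. This gives property 3.

Finally, as long as there is an equation $\xi_1+\dots+\xi_g=1$ with $g>3$, replace it by

$$\xi_1+\xi_2+\pi=1,\qquad \pi+\pi'=1,\qquad \pi'+\xi_3+\dots+\xi_g=1,$$

where $\pi$ and $\pi'$ are new variables. The old equation is the first minus the second plus the third, and zero-one solutions extend to the new variables. Hence properties 2 and 3 are preserved. ∎

### 3.2 The Location Instance

Let $E_e$ be a column of $E$ with $g_e$ ones. For this column we introduce the following depots:

- one *copy* for each of the $g_e$ rows containing $\xi_e$;
- one further copy, called the *principal copy*;
- $g_e+1$ *connectors*.

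There are two kinds of clients:

- for each row of $E$, there are $t$ clients adjacent to the copies belonging to that row;
- for each pair of a copy and a connector of the same column, there are $t$ clients adjacent to these two depots.

We write $j\sim k$ for adjacency. Each client is adjacent to at most three depots.

Let $L$ be the larger of $s$ and the largest sum of absolute values in a row of $T$, and let $W=80L$. All demands are one and all capacities are $|N|$. We set $c_{jk}=W$ if $j\sim k$, and $c_{jk}=3W$ otherwise. The fixed cost of a depot is $W$ times its number of adjacent clients. For the principal copy of $x_0$ we add one to this cost.

Let $(v,y)$ satisfy (1)–(3). We read off $\xi_e$, and in particular $x_0,\dots,x_p$, as the $y$-value of the principal copy of the column. Define the nonnegative quantities

$$\sigma_k=\sum_{j\sim k}(y_j-v_{jk}),\qquad \omega_k=\sum_{j\not\sim k}v_{jk},\qquad \Phi=\sum_{k\in N}(\sigma_k+\omega_k).$$

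By (1),

$$\sum_{j\sim k}y_j=1+\sigma_k-\omega_k .\tag{10}$$

The transportation cost of client $k$ is $W(1+2\omega_k)$. With $z^*=2W|N|$, the total cost of $(v,y)$ is therefore

$$z^*+W\Phi+x_0.\tag{11}$$

**Lemma 4** *For every $\mu$ with entries in $\frac1t\mathbb Z$, there is an inequality in $\mathcal C_t$ whose slack, at any point satisfying (1)–(3), equals*

$$\sum_{i=1}^p\delta(\mu A_i)x_i-(1-x_0)\,\delta(\mu b)+\Psi,\qquad\text{where }0\le\Psi\le\Phi.$$

*Proof.* Let $\nu$ be obtained from $\mu T$ by reducing each entry modulo one into $[0,1)$, and put $\delta_e=\delta(\nu E_e)$. By property 2 of Lemma 3, $\delta_e$ equals $\delta(\mu A_i)$ for the column of $x_i$, equals $\delta(\mu b)$ for the column of $x_0$, and is zero for all other columns. Also $\delta(\nu\mathbf 1)=\delta(\mu b)$.

For each row $r$ of $E$, put $t\nu_r$ of its $t$ clients into $K$. Now fix a column $e$, and give each of its copies $t$ places. The row clients just chosen occupy $t\nu E_e$ of these places. We leave $t\delta_e$ places of the principal copy empty. The number of remaining places is

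$$t(g_e+1)-t\nu E_e-t\delta_e=t\,(g_e+1-\lceil\nu E_e\rceil).$$

Divide them into groups of $t$, and give each group its own connector. For each place in a group, put into $K$ a new client adjacent to the copy of that place and to the connector of the group. There are enough connectors, and no pair of depots needs more than $t$ clients.

Let $J$ consist of all copies and all connectors that were used, and let $K_j=\{k\in K:j\sim k\}$. Then $|K_j|=t$ for all $j\in J$, except that the principal copy of column $e$ has $|K_j|=t-t\delta_e$. Every depot adjacent to a client of $K$ belongs to $J$. So the inequality is in $\mathcal C_t$, and its slack is

$$y(J)+\sum_{k\in K}\omega_k-\lceil |K|/t\rceil.$$

Summing (10) over $K$ gives

$$t\,y(J)-t\sum_e\delta_e\xi_e=|K|+\sum_{k\in K}(\sigma_k-\omega_k).$$

The slack is therefore

$$\sum_e\delta_e\xi_e-\delta(|K|/t)+\frac1t\sum_{k\in K}\bigl(\sigma_k+(t-1)\omega_k\bigr).$$

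The last term lies between $0$ and $\Phi$. Each connector in $J$ contributes exactly $t$ clients to $K$, so $\delta(|K|/t)=\delta(\nu\mathbf 1)=\delta(\mu b)$. ∎

**Theorem 5** *Let $t\ge2$. The instance above is plain. Its construction time, its data and $z^*$ are bounded by polynomials in $s$ and $t$. Moreover, $z^*\le z_{LP}\le z_{IP}\le z^*+1$, and the following hold.*

1. *If $Ax=b$ is solvable, then $z_{IP}=z^*$.*
2. *If $Ax=b$ has a $t$-refutation with $q$ vectors, then there are $q$ inequalities in $\mathcal C_t$ whose addition raises the LP value to $z^*+1$. Every point of cost $z^*$ satisfying (1)–(3) violates one of them by at least $1/10$.*

*Proof.* The bounds on size follow from Lemma 3, and $z_{LP}\ge z^*$ follows from (11).

Given a zero-one solution of $E\xi=\mathbf 1$, open the copies of column $e$ if $\xi_e=1$, and its connectors if $\xi_e=0$. Every client then has exactly one open adjacent depot. Serving it from there gives $\Phi=0$, so the cost is $z^*+x_0$. Property 3 of Lemma 3 now yields $z_{IP}\le z^*+1$ and statement 1.

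For statement 2, take the inequalities of Lemma 4 for $\mu^1,\dots,\mu^q$, and let $(v,y)$ satisfy (1)–(3). Apply (10) to two clients that join two copies of a column to the same connector. This shows that the $y$-values of the two copies differ by at most $\Phi$. Applying (10) to a row client then shows that each equation of $E\xi=\mathbf 1$ holds within $4\Phi$. With $\theta=1-x_0$, Lemma 3 gives

$$\|Ax-\theta b\|_\infty\le4L\Phi,\qquad x_i\le\theta+4\Phi\quad(i=1,\dots,p).\tag{12}$$

If the point has cost $z^*$, then $\Phi=0$ and $\theta=1$, so $Ax=b$. Hence $x$ violates one of the cuts (6) by at least $1/10$. By Lemma 4, the corresponding counting inequality is violated by the same amount.

Now suppose that the point satisfies the $q$ inequalities. If $\theta=0$, its cost is at least $z^*+1$. Otherwise define $x'\in[0,1]^p$ by $x'_i=\min(x_i,\theta)/\theta$. By (12), we have $|\theta x_i'-x_i|\le4\Phi$, and $x'$ violates each equation of $Ax=b$ by at most $(4L+4s)\Phi/\theta$. By Lemma 4, it violates each of the $q$ cuts by at most $(1+4s)\Phi/\theta$.

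Both amounts are at most $8L\Phi/\theta$, which must therefore be at least $1/10$. Thus $W\Phi\ge\theta$, and the cost (11) is at least $z^*+1$. ∎

**Corollary 6** *Suppose that $\mathcal F$ can be matched. Given a system of size $s$ and an integer $t\ge2$ with $\mathcal C_t\subseteq\mathcal F$, we can then distinguish solvable systems from systems with a $t$-refutation, in time polynomial in $s$ and $t$. For refutations with one vector, it suffices that the algorithm in (A) succeeds whenever a single member of $\mathcal F$ closes the gap.*

*Proof.* We construct the instance of Theorem 5. If the system is solvable, no valid lower bound exceeds $z^*$.

In case (A), take the larger of $z_{LP}$ and the returned bound. Suppose that there is a refutation. Then either $z_{LP}>z^*$, or $z_{LP}=z^*$ and the inequalities of Theorem 5 close the gap. In both cases our number exceeds $z^*$.

In case (C), take $\varepsilon=1/(2z^*)$. If there is a refutation, the returned bound is at least $(z^*+1)/(1+\varepsilon)>z^*$.

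In case (B), let $P$ be the set of points of cost $z^*$ in $\operatorname{conv}(X^{CFL})$. It is a zero-one polytope, nonempty for a solvable system and empty for a refuted one. Emptiness of such a polytope can be decided in oracle-polynomial time from a strong separation oracle (Grötschel et al. (1988), Theorem 6.4.1).

We answer a query with a violated constraint among (1)–(3) and "cost at most $z^*$", if there is one. Otherwise we call the algorithm in (B). If it ever gives up, then by Theorem 5 there is no refutation, and we stop. If it never gives up, all our answers are correct for $P$, and we learn whether $P$ is empty. ∎

## 4 Lower Bounds

### 4.1 A Single Inequality and the Closest Vector Problem

An instance of $\mathrm{GapCVP}_\gamma$ consists of a nonsingular matrix $B\in\mathbb Z^{n\times n}$, a vector $u\in\mathbb Z^n$ and a positive integer $\rho$. Let $\Lambda=B\mathbb Z^n$. We must distinguish the case where the distance from $u$ to $\Lambda$ is at most $\rho$ from the case where it exceeds $\gamma\rho$.

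We measure distance in the maximum norm. An algorithm for this version also solves the Euclidean version with factor $\gamma\sqrt n$. No polynomial-time algorithm is known for any factor polynomial in $n$, and lattice cryptography assumes that there is none (see Regev (2009)).

A short dual vector can certify that a point is far from a lattice. This was shown by Håstad (1988), and Fourier proofs were given by Banaszczyk (1993) and Aharonov and Regev (2005). We prove the version that we need, using an eigenfunction as Navon and Samorodnitsky (2009) do for codes.

**Lemma 7** *Suppose that the distance from $u$ to $\Lambda$ is at least $R$, where $R\ge2$ is an integer. Then there is a row vector $w$ such that $wB$ is integral, $\|w\|_1\le6n/R$, and $\langle wu\rangle\ge1/3$.*

*Proof.* Define $h$ on $\mathbb Z^n$ by $h(x)=\prod_k\sin(\pi x_k/R)$ for $x\in\{1,\dots,R-1\}^n$, and $h(x)=0$ elsewhere. For each unit vector $\mathbf e_k$ and all $x$,

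$$h(x+\mathbf e_k)+h(x-\mathbf e_k)\ge2\cos(\pi/R)\,h(x).$$

Equality holds on the support of $h$, and elsewhere the right-hand side is zero. The same inequality holds for the nonnegative function $H(x)=\sum_{\lambda\in\Lambda}h(x+\lambda)$ on the finite group $G=\mathbb Z^n/\Lambda$. Put

$$\varphi(g)=\sum_{x\in G}H(x)H(x+g)\Big/\sum_{x\in G}H(x)^2 .$$

Since $\varphi(g)=\varphi(-g)$, we get $\varphi(\mathbf e_k)\ge\cos(\pi/R)$. Any two points in the support of $h$ are at distance less than $R$, so $\varphi(u)=0$.

The characters of $G$ are the maps $x\mapsto\exp(2\pi i\,wx)$, where $w\in(-\frac12,\frac12]^n$ and $wB$ is integral. Choose $w$ at random, with probability proportional to the squared modulus of the corresponding Fourier coefficient of $H$. By Parseval's identity, $\varphi(g)=\mathbb E\cos(2\pi wg)$.

For $|\alpha|\le\frac12$ we have $1-\cos2\pi\alpha\ge8\alpha^2$. Hence

$$\mathbb E\,w_k^2\le\frac{1-\cos(\pi/R)}8<\frac1{R^2}.$$

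It follows that $\mathbb E\|w\|_1<n/R$, so $\|w\|_1>3n/R$ has probability less than $1/3$.

On the other hand, $\mathbb E\cos(2\pi wu)=0$ implies that $\cos(2\pi wu)\le\frac12$ with probability at least $1/3$. So some $w$ has $\|w\|_1\le3n/R$ and $\langle wu\rangle\ge1/6$. If $\langle wu\rangle<1/3$, we replace $w$ by $2w$. ∎

**Theorem 8** *Suppose that $\mathrm{GapCVP}_{300n}$ in the maximum norm has no polynomial-time algorithm. Then $\bigcup_t\mathcal C_t$, and hence $\mathcal C$, cannot be matched. Moreover, every polynomial-time bounding algorithm returns at most $z_{LP}$ on some plain instance whose gap is closed by a single counting inequality.*

*Proof.* Given $(B,u,\rho)$, we construct a system $Ax=b$ and an integer $t$, both of polynomial size. The system will be solvable if the distance is at most $\rho$. It will have a $t$-refutation with one vector if the distance exceeds $300n\rho$. The theorem then follows from Corollary 6.

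*Construction.* Consider

$$Ba+e=u+\rho\mathbf 1.$$

If the distance is at most $\rho$, this has an integer solution with $0\le e_k\le2\rho$ for all $k$. Write each $e_k$ as a binary number with $\kappa$ digits, where $2\rho<2^\kappa\le4\rho$. Write each $a_k$ as the difference of two binary numbers. By Cramer's rule, polynomially many digits suffice. This gives a system $Cx=d$ in $p'$ zero-one variables, whose entries may be exponentially large.

Next, expand the entries as $C_{ki}=\sum_{h=0}^{P}2^hC_{kih}$ and $d_k=\sum_{h=0}^P2^hd_{kh}$, with digits in $\{0,\pm1\}$. Replace row $k$ by

$$\sum_iC_{kih}x_i+\gamma_{kh}-2\gamma_{k,h+1}=d_{kh},\qquad h=0,\dots,P,\tag{13}$$

where $\gamma_{k0}=\gamma_{k,P+1}=0$. The sum of these equations with weights $2^h$ is row $k$.

Conversely, a zero-one solution of row $k$ extends to (13) by putting

$$\gamma_{kh}=2^{-h}\sum_{h'<h}2^{h'}\Bigl(\sum_iC_{kih'}x_i-d_{kh'}\Bigr).$$

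This is an integer, because the sum over all $h'$ is zero and the terms with $h'\ge h$ are divisible by $2^h$. Its absolute value is at most $p'+1$. We therefore write each carry $\gamma_{kh}$, $1\le h\le P$, as the difference of two sums of $p'+1$ zero-one variables.

Finally, for every variable $x_i$ used so far, add a new variable $x_i'$ and the equation $x_i+x_i'=1$. The resulting system is $Ax=b$. Its size $s$ is polynomial, and it is solvable if the distance is at most $\rho$. We put $t=50s$.

*Refutation.* Suppose that the distance exceeds $R=300n\rho$, and take $w$ from Lemma 7. Then $\rho\|w\|_1\le1/50$. The columns of $C$ that come from $a$ have integer products with $w$. Therefore

$$\sum_i\langle wC_i\rangle\le4\rho\|w\|_1\le0.08,\qquad \langle wd\rangle\ge\tfrac13-\rho\|w\|_1\ge\tfrac13-0.02.$$

Give equation (13) the multiplier $2^hw_k$. The weighted sum of these equations is $wCx=wd$, and the carry variables have coefficient zero in it.

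Now round each multiplier to the nearest multiple of $1/t$. The coefficients and the right-hand side of the weighted sum change by at most $s/(2t)=0.01$ in total. Let $\epsilon_i\in[-\frac12,\frac12]$ be congruent modulo one to the new coefficient of $x_i$, and let $\beta$ be the new right-hand side. Then $\epsilon_i\in\frac1t\mathbb Z$, and

$$\sum_i|\epsilon_i|\le0.09,\qquad\langle\beta\rangle\ge\tfrac13-0.03 .$$

We complete the multipliers to a vector $\mu$ by giving the equation $x_i+x_i'=1$ the multiplier $-\max(\epsilon_i,0)$. In the cut (6), one of $x_i$ and $x'_i$ then has coefficient $|\epsilon_i|$, and the other has coefficient zero. So the left-hand side is at most $0.09$ on the unit cube. The right-hand side satisfies

$$\delta(\mu b)\ge\langle\mu b\rangle\ge\langle\beta\rangle-0.09>0.21.$$

Every point of the cube thus violates this cut by more than $1/10$. ∎

### 4.2 Two Clients per Depot

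In Theorem 8 the degree $t$ grows with the instance. For degree two we use the problem of learning parity with noise (LPN).

Let $\eta=1/(8\lceil\sqrt n\,\rceil)$. A *noise vector* is a vector in $\mathbb F_2^{3n}$ whose entries equal one independently with probability $\eta$. Let $U\in\mathbb F_2^{n\times3n}$ be uniformly random. A *noisy codeword* is a row vector $aU+f$, where $a$ is uniformly random and $f$ is a noise vector.

The *LPN assumption* says that every randomized polynomial-time algorithm has advantage $n^{-\omega(1)}$ in distinguishing $(U,\text{noisy codeword})$ from $(U,\text{uniform vector})$. This range of noise was introduced by Alekhnovich (2003). The idea of hiding sparse parity checks, used below, comes from his cryptosystem.

**Theorem 9** *Under the LPN assumption, $\mathcal C_2$ cannot be matched.*

*Proof.* With $H\in\{0,1\}^{2n\times3n}$ and $g\in\{0,1\}^{2n}$ we associate the following system in zero-one variables $e$, $q$ and $q'$, where $D=\lfloor6\eta n\rfloor$:

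$$\sum_{k=1}^{3n}H_{rk}e_k-2\sum_{k=1}^{3n}q_{rk}=g_r\quad(r=1,\dots,2n),\qquad\sum_{k=1}^{3n}e_k+\sum_{k=1}^{D}q'_k=D.\tag{14}$$

It is solvable exactly when $He\equiv g\pmod 2$ has a solution with at most $D$ ones. We consider two distributions of $(H,g)$.

*Case 1: $H$ is uniform, and $g=He$ over $\mathbb F_2$ for a noise vector $e$.*

The expected number of ones in $e$ is $3\eta n=\Theta(\sqrt n)$. By Chernoff's bound, (14) is solvable with probability $1-o(1)$.

*Case 2: the first $n$ rows of $H$ form a uniform matrix $U$, the other rows are independent noisy codewords $a^iU+f^i$, and $g$ is uniform.*

Let $\lambda^i\in\{0,1\}^{2n}$ consist of $a^i$ followed by the $i$th unit vector. Then $\lambda^iH\equiv f^i\pmod2$. The vectors $\lambda^i$ are linearly independent over $\mathbb F_2$, so the parities of the numbers $\lambda^ig$ are independent fair bits. By Chernoff's bound and a union bound, both of the following hold with probability $1-o(1)$:

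- the set $I=\{i:\lambda^ig\text{ is odd}\}$ has at least $n/3$ elements;
- $\sum_if^i_k\le2\eta n$ for every coordinate $k$.

For $i\in I$, use the multipliers $\lambda^i/2$ on the first $2n$ equations of (14), and zero on the last. The cut (6) is

$$\tfrac12\sum_kf^i_ke_k\ge\tfrac12.$$

Suppose that a point of the unit cube violates each of these cuts by less than $1/10$. Adding them gives $2\eta n\sum_ke_k>\frac45\cdot\frac n3$, so

$$\sum_ke_k>\frac{2}{15\eta}\ge\frac{16}{15}\sqrt n>\frac34\sqrt n+\frac1{10}\ge D+\frac1{10}.$$

The point then violates the last equation of (14) by more than $1/10$. So these multipliers form a $2$-refutation.

If $\mathcal C_2$ can be matched, Corollary 6 gives a polynomial-time test that distinguishes the two cases with advantage $1-o(1)$. We show that, under the assumption, both cases are indistinguishable from a uniform pair $(H,g)$. This is a contradiction.

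For Case 2, replace the $n$ noisy codewords by uniform rows, one at a time. Each step is an instance of the assumption, since all other rows can be sampled from $U$. The total advantage is therefore $n\cdot n^{-\omega(1)}=o(1)$.

For Case 1, let $(U,c)$ be given. With probability $1-o(1)$, the matrix $U$ has rank $n$. Choose $H$ uniformly among the $2n\times3n$ matrices of rank $2n$ with $HU^{\mathsf T}=0$, and put $g=Hc^{\mathsf T}$, all over $\mathbb F_2$. By symmetry, $H$ is a uniform matrix of full rank, so its distribution is within $o(1)$ of uniform in total variation. If $c=aU+f$, then $g=Hf^{\mathsf T}$, as in Case 1. If $c$ is uniform, then $g$ is uniform and independent of $H$. ∎

## 5 Concluding Remarks

Under either assumption, Aardal's heuristic cannot be turned into a polynomial-time routine that always finds a cut when a counting inequality is violated by $1/10$. Adding new classes of valid inequalities does not change this. Under the LPN assumption the limit is reached just beyond the odd cycle inequalities. These have two clients per depot and two depots per client, and they can be matched. Allowing a third depot per client gives $\mathcal C_2$, which cannot.

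The results also separate two measures of the quality of a bound. By Theorem 2, the value $z(\mathcal C)$ can be matched to any fixed relative accuracy. By Theorems 8 and 9, under their assumptions, no positive percentage of the duality gap can be guaranteed, even when the counting inequalities close all of it. The two statements are consistent because the relative gaps of our instances are inversely polynomial in their size.

Our lower bounds are conditional, and they concern specially constructed instances. We do not claim that the inequalities of Lemma 4 define facets. The construction also says nothing about the flow cover and submodular inequalities, or about counting inequalities with cyclic adjacency matrices of unbounded degree. It would be interesting to know whether this last family can be matched.

## References

K. Aardal (1998). Capacitated facility location: separation algorithms and computational experience. *Mathematical Programming* 81. Section numbers refer to the report version.

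D. Aharonov and O. Regev (2005). Lattice problems in NP ∩ coNP. *Journal of the ACM* 52.

M. Alekhnovich (2003). More on average case vs approximation complexity. *Proceedings of FOCS*.

N. Arteche, G. Carenini and M. Gray (2024). Quantum automating TC⁰-Frege is LWE-hard. *Proceedings of CCC*.

E. Balas (1998). Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89.

W. Banaszczyk (1993). New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen* 296.

D. Bienstock and M. Zuckerberg (2006). Approximate fixed-rank closures of covering problems. *Mathematical Programming* 105.

M.L. Bonet, T. Pitassi and R. Raz (2000). On interpolation and automatization for Frege systems. *SIAM Journal on Computing* 29.

A. Caprara and M. Fischetti (1996). {0, ½}-Chvátal–Gomory cuts. *Mathematical Programming* 74.

D.C. Cho, E.L. Johnson, M.W. Padberg and M.R. Rao (1983). On the uncapacitated plant location problem I: valid inequalities and facets. *Mathematics of Operations Research* 8.

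G. Cornuéjols, D. Lee and Y. Li (2020). On the rational polytopes with Chvátal rank 1. *Mathematical Programming* 179.

F. Eisenbrand (1999). On the membership problem for the elementary closure of a polyhedron. *Combinatorica* 19.

S. Fiorini, T. Huynh and S. Weltge (2021). Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Mathematical Programming* 190.

M. Göös, S. Koroth, I. Mertz and T. Pitassi (2020). Automating cutting planes is NP-hard. *Proceedings of STOC*.

M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

J. Håstad (1988). Dual vectors and lower bounds for the nearest lattice point problem. *Combinatorica* 8.

J. Krajíček and P. Pudlák (1998). Some consequences of cryptographical conjectures for $S^1_2$ and EF. *Information and Computation* 140.

M. Navon and A. Samorodnitsky (2009). Linear programming bounds for codes via a covering argument. *Discrete & Computational Geometry* 41.

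O. Regev (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56.

I. Tzameret (2014). Sparser random 3-SAT refutation algorithms and the interpolation problem. *Proceedings of ICALP*.
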